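\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\figurename}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sample}{\xleftarrow{\$}}
\newcommand{\checks}{\stackrel{?}{=}}

\title{Short soundness proofs for elimination-based certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear communication certificates of Dumas, Lucas and Pernet for the
determinant and the rank profile matrix rest on one theorem, which certifies
that a non-singular matrix has generic rank profile. We observe that one of the
three random vectors in their LDUP certificate can be dropped. Soundness then
follows from a short induction that inspects the four coefficients of one
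polynomial. Over any field, with challenges drawn from a finite set $S$, a false
claim of generic rank profile for a non-singular $n\times n$ matrix is detected
with probability at least $(1-1/|S|)^{n+1}$. The published bound, as corrected
in 2019, is $(1-1/|S|)^{2n}$, and it needs more communication and verification.
The same induction certifies the determinant, and the rank profile matrix of any
rectangular matrix, with one matrix-vector product. We also give a short proof of
the corrected bound for the original protocol, and an example where the bound
$1-1/|S|$ stated for it in 2017 fails.
\end{abstract}

\section{Introduction}

A \emph{Verifier} who has delegated a matrix computation to a \emph{Prover}
wants to check the answer for about the price of a matrix-vector product. In an
\emph{interactive certificate}~\cite{dk14}, the Prover first commits to a result.
The two parties then exchange random challenges and responses, and the Verifier
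applies a final test. The certificate is \emph{perfectly complete} if an honest
Prover always passes. It is \emph{sound with probability $p$} if every false
commitment is rejected with probability at least $p$, whatever the Prover does.
We measure time in field operations, and communication in field elements or
indices.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\F$. It has
\emph{generic rank profile} when its leading principal minors of orders
$1,\dots,r$ are all nonzero. Its \emph{rank profile matrix} $\mathcal R_A$ is the
$0/1$ matrix, with at most one $1$ per row and column, whose leading submatrices
have the same ranks as those of $A$~\cite{dps17}.

Freivalds' test~\cite{fre79} checks a triangular factorization of $A$, but the
factors have to be transmitted. The determinant certificate of~\cite{dktv16}
has linear communication, but it goes through the characteristic polynomial and
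needs a large field. Dumas, Lucas and Pernet~\cite{dlp17} obtained linear
communication from Gaussian elimination alone, by releasing the challenges one
coordinate at a time. Their central result is a certificate for generic rank
profile \cite[Theorem~4]{dlp17}, proved with the Desnanot--Jacobi identity. Their
interactive certificates for the LDUP decomposition, the determinant and
$\mathcal R_A$ are derived from it.

That theorem was stated with soundness $1-1/|S|$, where $S$ is the challenge set,
and communication $3n$. Dumas, Kaltofen, Lucas and Pernet
\cite[Theorem~4]{dklp20} corrected these figures to $(1-1/|S|)^{2n}$ and $6n$.
Their proof is the simplest earlier one that we know. It follows two equations
through the Schur complements of $A$, eliminates the Prover's last response with
a $2\times2$ determinant, and treats a vanishing pivot by a separate analysis
with three cases.

We first prove the corrected theorem, with better bounds, using a single equation
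(Theorem~\ref{th:ldu} and Corollary~\ref{cor:grp}). The protocol is the LDUP
certificate \cite[Protocol~6]{dlp17} with one random vector deleted, and we
analyse it directly. In each round the responses come before the challenges, so
the final test is a polynomial in the last two challenges. This polynomial is
zero only if the first pivot is right and the earlier rounds pass the same test
on the Schur complement. No minors are manipulated, non-singularity is not
assumed, and a zero pivot is just a wrong pivot. For the original generic rank
profile protocol we give a condensed form of the proof in~\cite{dklp20}
(Theorem~\ref{th:orig}).

We then apply the method to the determinant and to $\mathcal R_A$. The latter
is certified by one protocol, whereas~\cite{dlp17} combines certificates for rank,
row and column rank profiles, triangular equivalence and LDUP.
Table~\ref{tab:costs} compares the costs.

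All our soundness bounds depend on the dimension or on the rank. We do not prove
the dimension-free bounds stated in~\cite{dlp17} for these problems, and
Proposition~\ref{prop:cheat} shows that the one in its Theorem~4 is false. If
$\F$ is large enough, error $1/N$ is still available at the same cost: in
Theorem~\ref{th:ldu}, take $|S|\ge(n+1)N$.

Several ingredients are borrowed. The commitment to the diagonal, the order of
the messages and the use of truncations of one random vector come
from~\cite{dlp17}. The Schur complement invariant is in~\cite{dklp20}. Each round
is a small Freivalds test, and carrying a false claim from round to round is the
technique of Lund, Fortnow, Karloff and Nisan~\cite{lfkn92}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llllll}
\toprule
&\multicolumn{2}{c}{Earlier certificates}&\multicolumn{3}{c}{This paper}\\
\cmidrule(r){2-3}\cmidrule(l){4-6}
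&Comm.&Verifier&Comm.&Verifier&Soundness\\
\midrule
Generic rank profile&$6n$&$\mu+8n$&$5n$&$\mu+7n$&$\theta^{n+1}$\\
LDUP&$8n$&$\mu+12n+o(n)$&$6n$&$\mu+7n$&$\theta^{n+1}$\\
Determinant&$8n$&$\mu+13n+o(n)$&$6n$&$\mu+8n$&$\theta^{n+1}$\\
$\mathcal R_A$, invertible $A$&$10n$&$\mu+16n$&$10n$&$\mu+12n$&$\theta^{n+2}$\\
$\mathcal R_A$, claimed rank $r$&$3n+16r$&$4\mu+2n+21r$&$2n+8r$&$\mu+3n+9r$&$\theta^{r+2}$\\
\bottomrule
\end{tabular}
\caption{Costs for an $n\times n$ matrix, non-singular in the first two rows,
with $\mu=\mu(A)$ and $\theta=1-1/|S|$. The earlier figures are
from~\cite{dklp20} in the first row and from~\cite{dlp17} in the others.}
\label{tab:costs}
\end{table}

Throughout, $S\subseteq\F$ is finite, $|S|\ge2$, and $\theta=1-1/|S|$. The
notation $t\sample S$ means a uniform choice, independent of all earlier ones.
We write $e_j$ for the $j$-th unit vector, $\mu(A)$ for a bound on the cost of
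multiplying $A$ by a vector on either side, and $\omega>2$ for a feasible exponent
of matrix multiplication. Outside results are used only for the Prover's running
time. A PLUQ decomposition of $A$ and the matrix $\mathcal R_A$ can be computed in
$O(mnr^{\omega-2})$ operations~\cite{dps17}. Inverting an $n\times n$ triangular
matrix, or computing the LU decomposition of a non-singular $n\times n$ matrix
with generic rank profile, costs $O(n^\omega)$~\cite{bh74}.

\section{Linear communication building blocks}

All the probability estimates come from the following standard fact.

\begin{lemma}\label{lem:zero}
Let $f$ be a nonzero polynomial of degree at most $1$ in each variable, evaluated
at independent uniform elements of $S$. The value is nonzero with probability at
least $\theta$ if $f$ is affine, and at least $\theta^2$ if $f$ has total
degree~$2$.
\end{lemma}

\begin{proof}
If $f$ is affine and not constant, fix all variables except one that occurs in
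$f$. At most one value of that variable is a root. If $f$ has degree $2$, write
$f=tg+h$, where $t$ occurs in a quadratic term and $g,h$ do not involve $t$.
Apply the affine case first to $g$, then to the variable $t$.
\end{proof}

\subsection{LDU decomposition}

The Prover commits to an invertible matrix $D=\operatorname{Diag}(d_1,\dots,d_n)$
and claims that $A=LDU$ for some unit lower triangular $L$ and unit upper
triangular $U$. Protocol~\ref{prot:ldu} checks this claim without transmitting
$L$ or $U$.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|lcl|}
\hline
Prover&$A\in\F^{n\times n}$&Verifier\\
\hline
$A=LDU$&$\xrightarrow{\ d_1,\dots,d_n\ }$&checks that all $d_i\ne0$\\
\hline
\multicolumn{3}{|c|}{\textbf{for} $i=n,\dots,1$}\\
$x_i=\sum_{j>i}U_{ij}\phi_j$,\quad $z_i=\sum_{k>i}\lambda_kL_{ki}$
 &$\xrightarrow{\ x_i,\,z_i\ }$&\\
&$\xleftarrow{\ \phi_i,\,\lambda_i\ }$&$\phi_i,\lambda_i\sample S$\\
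\hline
&&$\lambda^TA\phi\checks\sum_i d_i(\lambda_i+z_i)(\phi_i+x_i)$\\
\hline
\end{tabular}
\caption{LDU decomposition}\label{prot:ldu}
\end{figure}

\begin{theorem}\label{th:ldu}
For every $A\in\F^{n\times n}$, Protocol~\ref{prot:ldu} is perfectly complete and
sound with probability $\theta^{n+1}$. It communicates $5n$ field elements. The
Prover uses $O(n^\omega)$ operations and the Verifier at most $\mu(A)+7n$.
\end{theorem}

\begin{proof}
An honest Prover has $\phi+x=U\phi$ and $\lambda+z=L^T\lambda$, so both sides of
the test equal $\lambda^TLDU\phi$.

Suppose that the claim is false. We use induction on $n$. Write
\begin{equation}\label{eq:block}
A=\begin{bmatrix}a&u^T\\ c&C\end{bmatrix},\qquad
\phi=\begin{bmatrix}\phi_1\\ \phi'\end{bmatrix},\qquad
\lambda=\begin{bmatrix}\lambda_1\\ \lambda'\end{bmatrix},
\end{equation}
and let $\sigma=\sum_{i\ge2}d_i(\lambda_i+z_i)(\phi_i+x_i)$. When $\phi_1$ and
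$\lambda_1$ are drawn, everything else is already fixed, and the two sides of the
test differ by
\[
\Delta=(a-d_1)\,\lambda_1\phi_1+(u^T\phi'-d_1x_1)\,\lambda_1
+(\lambda'^Tc-d_1z_1)\,\phi_1+(\lambda'^TC\phi'-d_1z_1x_1-\sigma).
\]
If $a\ne d_1$, then $\Delta\ne0$ with probability at least $\theta^2$, by
Lemma~\ref{lem:zero}. This covers $n=1$.

If $a=d_1$, the claim with $d_2,\dots,d_n$ is false for the Schur complement
$B=C-cu^T/d_1$, because a factorization of $B$ would extend to one of $A$. Rounds
$n,\dots,2$ are a run of the protocol on $B$. By induction,
$\lambda'^TB\phi'\ne\sigma$ with probability at least $\theta^n$. In that event
the affine polynomial $\Delta$ is not zero. Indeed, if its two linear
coefficients vanish, then $x_1=u^T\phi'/d_1$ and $z_1=\lambda'^Tc/d_1$, so its
constant term is $\lambda'^TB\phi'-\sigma$. Hence $\Delta\ne0$ with probability
at least $\theta^n\cdot\theta$.

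The messages are the five vectors $d,x,z,\phi,\lambda$. The Prover factors $A$
once and spends $O(n)$ operations per round. The Verifier spends at most
$\mu(A)+2n$ operations on the left side of the test and $5n$ on the right side.
\end{proof}

\subsection{Generic rank profile}

A square matrix is non-singular with generic rank profile exactly when it has an
LDU decomposition with $D$ invertible. Theorem~\ref{th:ldu} therefore gives the
main result of~\cite{dlp17}, in the corrected form of~\cite{dklp20}, with better
bounds and with non-singularity certified rather than assumed.

\begin{corollary}\label{cor:grp}
Protocol~\ref{prot:ldu} certifies that an $n\times n$ matrix is non-singular and
has generic rank profile, with the completeness, soundness and costs of
Theorem~\ref{th:ldu}.
\end{corollary}

The original certificate \cite[Protocol~5]{dlp17} is recalled in
Protocol~\ref{prot:orig}. It does not commit to $D$, and it uses pairs
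$f_i=(\phi_i,\psi_i)$ as challenges. Nothing else in this paper depends on it.
The proof below condenses that of~\cite{dklp20} into the same induction as above.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|lcl|}
\hline
Prover, with $A=LU$&$A\in\F^{n\times n}$ non-singular&Verifier\\
\hline
\multicolumn{3}{|c|}{\textbf{for} $i=n,\dots,1$}\\
&$\xleftarrow{\ f_i\ }$&$f_i\sample S^2$\\
$w_i=\sum_{j\ge i}U_{ij}f_j\in\F^2$&$\xrightarrow{\ w_i\ }$&\\
&$\xleftarrow{\ \lambda_i\ }$&$\lambda_i\sample S$\\
$z_i=\sum_{k\ge i}\lambda_kL_{ki}$&$\xrightarrow{\ z_i\ }$&\\
\hline
&&$\sum_iz_iw_i\checks\sum_{k,j}\lambda_kA_{kj}f_j$\\
\hline
\end{tabular}
\caption{Generic rank profile, after Dumas, Lucas and Pernet}\label{prot:orig}
\end{figure}

\begin{theorem}[{\cite[Theorem~4]{dklp20}}]\label{th:orig}
For non-singular $A$, Protocol~\ref{prot:orig} is a perfectly complete certificate
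of generic rank profile, sound with probability $\theta^{2n}$. It communicates
$6n$ field elements. The Prover uses $O(n^\omega)$ operations and the Verifier at
most $\mu(A)+8n$.
\end{theorem}

\begin{proof}
Completeness follows from $A=LU$. Suppose that $A$ does not have generic rank
profile, so that $n\ge2$. With the blocks of~\eqref{eq:block}, let $F'$ have rows
$f_2,\dots,f_n$, and set
\[
\kappa=\lambda'^Tc,\qquad h=u^TF',\qquad
\delta=\lambda'^TCF'-\textstyle\sum_{i\ge2}z_iw_i.
\]
The test reads $z_1w_1=\lambda_1(af_1+h)+(\kappa f_1+\delta)$, and
\[
\det(af_1+h,\ \kappa f_1+\delta)=\det(f_1,\ a\delta-\kappa h)+\det(h,\delta).
\]
If $a\delta\ne\kappa h$, this affine function of $f_1$ is nonzero with probability
at least $\theta$. Two different values of $\lambda_1$ then give linearly
independent right sides, so at most one value gives a multiple of $w_1$. Thus the
Verifier rejects with probability at least $\theta^2$ whenever
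$a\delta\ne\kappa h$.

It remains to show that $a\delta\ne\kappa h$ with probability at least
$\theta^{2n-2}$. If $a=0$, then $c$ and $u$ are nonzero, so $\kappa h\ne0$ with
probability at least $\theta^2$. If $a\ne0$, the equation $a\delta=\kappa h$ is
the test of rounds $n,\dots,2$ on $C-cu^T/a$. This matrix is non-singular without
generic rank profile, so induction applies.

Each round exchanges six elements. The Prover factors $A$ once and spends $O(n)$
operations per round. The Verifier computes $\lambda^TA$ and four dot products.
\end{proof}

For both protocols, the exponent of $\theta$ has to grow linearly with $n$.

\begin{proposition}\label{prop:cheat}
Let $n\ge4$ and
$A=I_{n-2}\oplus\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, a
non-singular matrix without generic rank profile. In each of
Protocols~\ref{prot:ldu} and~\ref{prot:orig}, some Prover is accepted with
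probability at least $1-\theta^{n-2}>1/|S|$.
\end{proposition}

\begin{proof}
Fix a nonzero $s\in S$. In Protocol~\ref{prot:orig}, let
$\delta_i=\sum_{k,j\ge i}\lambda_kA_{kj}f_j-\sum_{k\ge i}z_kw_k$, which the Prover
knows after round $i$. The Prover answers arbitrarily in rounds $n$ and $n-1$,
and afterwards sends $w_i=f_i+\delta_{i+1}/s$ and $z_i=\lambda_i$. Then
$\delta_i=(1-\lambda_i/s)\delta_{i+1}$ for $i\le n-2$. So the test $\delta_1=0$
succeeds as soon as one of $\lambda_1,\dots,\lambda_{n-2}$ equals $s$.

In Protocol~\ref{prot:ldu}, commit to $D=I$ and let
$\delta_i=\sum_{k,j\ge i}\lambda_kA_{kj}\phi_j-\sum_{k\ge i}(\lambda_k+z_k)(\phi_k+x_k)$.
The responses $x_i=\delta_{i+1}/s$ and $z_i=0$ give the same recurrence.
\end{proof}

\section{Linear communication certificates for matrix invariants}

\subsection{Determinant certificate}

Elimination with column pivoting writes any non-singular matrix as $A=LDUP$, with
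$P$ a permutation matrix. It suffices to add $P$ to the commitment.

\begin{corollary}\label{cor:det}
The factors $P,D$ of an LDUP decomposition of a non-singular $n\times n$ matrix,
and the determinant of any $n\times n$ matrix, have perfectly complete
certificates that are sound with probability $\theta^{n+1}$. Both communicate at
most $6n$ elements and cost the Prover $O(n^\omega)$ operations. The Verifier uses
at most $\mu(A)+7n$ and $\mu(A)+8n$ operations, respectively.
\end{corollary}

\begin{proof}
Send $P$ as $n$ indices and run Protocol~\ref{prot:ldu} on $AP^T$. If the claim is
true, then $\det A=\det(P)\,d_1\cdots d_n$, which takes $n$ more operations. To
claim $\det A=0$, the Prover instead sends a nonzero vector $w$, and the Verifier
checks that $Aw=0$.
\end{proof}

The bound $\theta^{n+1}$ also holds for the unmodified LDUP certificate
\cite[Protocol~6]{dlp17}. That protocol only adds a second test and an independent
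random vector, which a cheating Prover could have drawn alone.

\subsection{Rank profile matrix certificate}

Now let $A=\left[\begin{smallmatrix}u^T\\ C\end{smallmatrix}\right]$ be any
$m\times n$ matrix with first row $u^T$. We define its \emph{pivots} by
eliminating one row at a time, keeping all $n$ columns. If $u=0$, the first row
has no pivot, and we continue with $B=C$. Otherwise its pivot is its leftmost
nonzero entry $d=u_j$, and we continue with $B=C-Ce_ju^T/d$. The following fact
is known~\cite{dps17}, and we include its proof.

\begin{lemma}\label{lem:pivots}
The positions of the pivots are those of the nonzero entries of $\mathcal R_A$.
\end{lemma}

\begin{proof}
The elimination gives $A=LE$, where $L$ is unit lower triangular and $E_{i,*}$ is
row $i$ as it stands when its turn comes. A pivot's column is zero in all later
rows of $E$, so the pivots lie in distinct columns. The leading $s\times t$
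submatrices of $A$ and $E$ differ by an invertible left factor. In that of $E$,
the nonzero rows are those whose pivot it contains. They start in distinct
columns, so they are independent. Hence the rank is the number of pivots in the
submatrix.
\end{proof}

The Prover commits to a set $I$ of $r$ rows and, for each $i\in I$, to a pivot
column $j_i$ and a pivot value $d_i$. The main new point to check is that each
row vanishes to the left of its pivot. For this the Verifier draws one vector $v$
and mixes its truncations
$v^{<j}=(v_1,\dots,v_{j-1},0,\dots,0)^T$ into $\phi$, as shown in
Protocol~\ref{prot:rpm}.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|lcl|}
\hline
Prover&$A\in\F^{m\times n}$&Verifier\\
\hline
pivots of $A$&$\xrightarrow{\ (i,j_i,d_i)_{i\in I}\ }$&checks that the $j_i$ are distinct and $d_i\ne0$\\
&$\xleftarrow{\ v\ }$&$v\sample S^n$;\quad $\phi\leftarrow v$;\quad $\sigma\leftarrow0$\\
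\hline
\multicolumn{3}{|c|}{\textbf{for} $i=m,\dots,1$}\\
\textbf{if} $i\notin I$:&$\xleftarrow{\ \lambda_i\ }$&$\lambda_i\sample S$\\
\textbf{if} $i\in I$: see~\eqref{eq:honest}&$\xrightarrow{\ x_i,\,z_i,\,g_i\ }$&\\
&$\xleftarrow{\ \lambda_i,\,\beta_i,\,\gamma_i\ }$&$\lambda_i,\beta_i,\gamma_i\sample S$\\
&&$\phi\leftarrow\phi+\beta_ie_{j_i}+\gamma_iv^{<j_i}$\\
&&$\sigma\leftarrow\sigma+d_i(\lambda_i+z_i)(\beta_i+x_i)+\gamma_ig_i$\\
\hline
&&$\lambda^TA\phi\checks\sigma$\\
\hline
\end{tabular}
\caption{Rank profile matrix}\label{prot:rpm}
\end{figure}

\begin{theorem}\label{th:rpm}
For every $A\in\F^{m\times n}$, Protocol~\ref{prot:rpm} is a perfectly complete
certificate for the pivots of $A$, and hence for $\mathcal R_A$. With $r=|I|$ the
claimed rank, it is sound with probability $\theta^{r+2}$ and communicates
$m+n+8r$ elements. The honest Prover uses $O(mnr^{\omega-2})$ operations and the
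Verifier at most $\mu(A)+2m+n+9r$.
\end{theorem}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. Let
$\lambda'=(\lambda_2,\dots,\lambda_m)^T$, and let $\phi',\sigma'$ be the values of
$\phi,\sigma$ before round $1$. Rounds $m,\dots,2$ are a run of the protocol on
$B$, with test $\Delta_B=0$, where $\Delta_B=\lambda'^TB\phi'-\sigma'$. Put
$\Delta=\lambda^TA\phi-\sigma$. If $1\notin I$, then
\begin{equation}\label{eq:free}
\Delta=(u^T\phi')\,\lambda_1+(\lambda'^TC\phi'-\sigma').
\end{equation}
If $1\in I$, drop the index $1$ from $j,d,x,z,g,\beta,\gamma$ and let $p=v^{<j}$.
Then
\begin{equation}\label{eq:pivot}
\begin{split}
\Delta={}&(u_j-d)\,\lambda_1\beta+(u^Tp)\,\lambda_1\gamma
+(u^T\phi'-dx)\,\lambda_1+(\lambda'^TCe_j-dz)\,\beta\\
&+(\lambda'^TCp-g)\,\gamma+(\lambda'^TC\phi'-dzx-\sigma').
\end{split}
\end{equation}

\emph{Suppose that the commitment is right on row $1$.} If $1\notin I$, then $u=0$
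and $\Delta=\Delta_B$. If $1\in I$, the quadratic terms of~\eqref{eq:pivot}
vanish. Its linear terms vanish exactly when
\begin{equation}\label{eq:honest}
x=u^T\phi'/d,\qquad z=\lambda'^TCe_j/d,\qquad g=\lambda'^TCp,
\end{equation}
and then $\Delta=\Delta_B$. The honest Prover sends these values, computing each
round from the matrix reached by the elimination at that row. Completeness
follows by induction. If the commitment is wrong on a later row, induction gives
$\Delta_B\ne0$ with probability at least $\theta^{r+2}$ when $1\notin I$, as
required, and at least $\theta^{r+1}$ when $1\in I$. In the latter case
$\Delta_B\ne0$ makes $\Delta$ a nonzero affine polynomial in
$\lambda_1,\beta,\gamma$, which costs one more factor $\theta$.

\emph{Suppose that the commitment is wrong on row $1$.} If $1\in I$, then either
$u_j\ne d$, or $u$ has a nonzero entry before position $j$, in which case
$u^Tp\ne0$ with probability at least $\theta$. So~\eqref{eq:pivot} has degree $2$
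with probability at least $\theta$, and $\Delta\ne0$ with probability at least
$\theta^3\ge\theta^{r+2}$. If $1\notin I$, then $u\ne0$, so $u^Tv\ne0$ with
probability at least $\theta$. For such a $v$, the value $u^T\phi'$ is an affine
function of the $\beta_i,\gamma_i$ with constant term $u^Tv$. It is nonzero with
probability at least $\theta$, and certainly if $r=0$. By~\eqref{eq:free},
$\Delta\ne0$ with probability at least $\theta^3$, or $\theta^2$ if $r=0$. This
proves soundness.

The messages are the commitment, the vectors $v$ and $\lambda$, and five more
elements per pivot. The Verifier needs only the final $\phi$, whose entries are
\[
\phi_t=\Bigl(1+\sum_{j_i>t}\gamma_i\Bigr)v_t+\sum_{j_i=t}\beta_i .
\]
With a running sum these take $n+2r$ operations. Computing $\sigma$ takes $7r$
operations, and $\lambda^TA\phi$ takes at most $\mu(A)+2m$.

The Prover first computes $\mathcal R_A$, which gives $I$ and the list
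$J=(j_i)_{i\in I}$ in row order. With $A=LE$ as in Lemma~\ref{lem:pivots}, we have
$A=L_{*,I}E_{I,*}$, and $A_{I,J}=L_{I,I}E_{I,J}$ is an LU decomposition. That
decomposition and two triangular solves yield $L_{*,I}$ and $E_{I,*}$ in
$O((m+n)r^{\omega-1})$ operations. In round $i$, the
responses~\eqref{eq:honest} are
\[
x_i=E_{i,*}\phi/d_i,\qquad z_i=\sum_{k>i}\lambda_kL_{ki},\qquad
g_i=\Bigl(\sum_{k\in I,\,k>i}(\lambda_k+z_k)E_{k,*}\Bigr)v^{<j_i},
\]
where $\phi$ has its current value and the last formula uses
$E_{i,*}v^{<j_i}=0$. By updating $\phi$ and the sum in parentheses, the Prover
spends $O(m+n)$ operations per pivot. The total is $O(mnr^{\omega-2})$.
\end{proof}

\end{document}
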